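# Exactly Truthful Learning in Large-Scale Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning mechanism collects bids from agents who have private values for the states and actions of a Markov decision process (MDP), controls the MDP for $T$ episodes without knowing its transitions, and then charges payments. Existing mechanisms for this problem are only approximately truthful. We consider linear MDPs and propose a mechanism called *Dithered VCG* (`DitherVCG`). Under this mechanism, truthful bidding exactly maximizes the expected utility of each agent, for every transition model and all bids of the other agents. `DitherVCG` is computationally efficient. We prove that its welfare regret and the error in each agent's VCG utility are $\tilde O(T^{2/3})$, with no dependence on the numbers of states and actions. No mechanism, truthful or not, has a smaller exponent in both metrics.

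## 1 Introduction

Dynamic mechanism design studies how to control a stochastic system on behalf of self-interested agents. Its applications include advertising, scheduling, and the allocation of shared computing resources. When the system is a known MDP, the Vickrey–Clarke–Groves (VCG) mechanism solves the problem: it runs a welfare-maximizing policy and charges each agent her externality (Parkes & Singh, 2003; Bergemann & Välimäki, 2010).

The transitions are rarely known, so several papers learn the VCG mechanism from data. Lyu et al. (2022) use offline data. Qiu et al. (2024) learn online in linear MDPs with $\tilde O(T^{2/3})$ regret, extending the bandit results of Kandasamy et al. (2023). These mechanisms are *approximately* truthful: the gain from lying is bounded by the estimation error. In the online case this bound is $\tilde O(T^{2/3})$, and so it grows with time.

However, the welfare guarantees assume truthful reports, and a small gain can motivate a large lie. Exact truthfulness is hard to restore. It requires the expected allocation to be a subgradient of a convex function of the bid (Rochet, 1987). For multi-dimensional bids this imposes equality constraints, which an arbitrarily small estimation error can violate. Babaioff et al. (2013) met this difficulty in ad auctions with unknown click probabilities, a special case with one decision per episode. They obtained an exactly truthful mechanism that improves on random allocation for a single agent, without a sublinear regret bound. Our goal is exact truthfulness in MDPs with long episodes and large state spaces.

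We propose `DitherVCG`, which is based on the following observation. Suppose that in value iteration we add uniform noise to the sampled backups and take their median. On a bounded range, the result is distributed exactly as the true backup plus noise whose law does not depend on the bids. So the computed policy is optimal in the *true* MDP for a randomly perturbed reward, unless an estimate is atypically large. We cancel the effect of that event by slightly biasing a single action during exploration.

Our first contribution is a proof that `DitherVCG` is exactly truthful in every linear MDP. Our second contribution is a regret bound that is independent of the numbers of states and actions, and has the optimal exponent for learning the VCG mechanism. We know of no earlier mechanism, even for tabular MDPs, that is exactly truthful and has regret polynomial in the problem size and sublinear in $T$.

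We close this section with other related work. Truthful bandit mechanisms with one private number per agent were developed by Babaioff et al. (2009; 2010). Dughmi et al. (2017) use Bernoulli factories to select one of $m$ unknown lotteries with exact truthfulness. Their running time is polynomial in $m$ in expectation and unbounded in the worst case, whereas we have exponentially many policies and a fixed number of episodes. The agents of Qiu et al. (2024) learn their values and report rewards over time. Ours know their values and bid once, as in Babaioff et al. (2013). We also draw on dithering (Schuchman, 1964), randomized value functions (Osband et al., 2016), and the view of a perturbed maximizer as the gradient of a smoothed maximum (Abernethy et al., 2014).

## 2 Dynamic Mechanism Design

An episodic MDP has finite sets of states $\mathcal S$ and actions $\mathcal A$, a horizon $H$, a fixed initial state $s_1$, and transitions $P_h(s'\mid s,a)$. A reward function $r$ assigns a number $r_h(s,a)\in[0,1]$ to each step, state, and action. We write $r(\tau)$ for the total reward of a trajectory $\tau$ and $J(\pi,r)$ for its expectation under policy $\pi$. Let $J^*(r)=\max_\pi J(\pi,r)$.

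There are $n$ agents, and agent $i$ has a private reward function $v_i$. If $P$ is known, the VCG mechanism attains the optimal welfare $J^*(\sum_j v_j)$ in each episode and leaves agent $i$ with expected utility
$$U_i^*=J^*\Big(\sum_j v_j\Big)-J^*\Big(\sum_{j\ne i}v_j\Big)\in[0,H].$$

## 3 Learning Mechanisms in Linear MDPs

### 3.1 Linear MDPs

Following Jin et al. (2020), we assume known features $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|_2\le1$, such that
$$P_h(s'\mid s,a)=\langle\phi(s,a),\mu_h(s')\rangle .$$
The vectors $\mu_h(s')$ are unknown, and $\|\sum_{s'}g(s')\mu_h(s')\|_2\le\sqrt d$ for all $g:\mathcal S\to[0,1]$. Values and bids belong to the set $\mathcal R$ of reward functions that are linear in $\phi$ at each step. This set is convex and contains $0$. Tabular MDPs with arbitrary rewards are the special case $d=|\mathcal S||\mathcal A|$.

### 3.2 Learning Mechanisms

Each agent submits a bid $b_i\in\mathcal R$. The mechanism runs $T\ge2$ episodes, with trajectories $\tau_1,\dots,\tau_T$, and then charges payments $p_i$. The utility of agent $i$ is $\sum_t v_i(\tau_t)-p_i$. The mechanism has no simulator, and it cannot skip or abort an episode.

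A mechanism is *truthful* if bidding $b_i=v_i$ maximizes the expected utility of agent $i$, for every linear MDP, every $v_i$, and all bids of the other agents. The expectation is over the transitions and the randomness of the mechanism. This is the stochastic truthfulness of Babaioff et al. (2013), and it applies even to agents who know $P$. A mechanism is *individually rational* if a truthful agent always has nonnegative expected utility.

### 3.3 Performance Metrics

Under truthful bids, we define the *welfare regret* and the *utility error* as
$$\mathrm{Reg}(T)=TJ^*\Big(\sum_i v_i\Big)-\mathbb E\sum_{t,i}v_i(\tau_t),\qquad \mathrm{Err}_i(T)=\mathbb E\Big|\sum_t v_i(\tau_t)-p_i-TU_i^*\Big| .$$
They measure how well the mechanism learns the VCG allocation and the VCG prices, respectively.

## 4 The Mechanism

`DitherVCG` explores, plans by dithered value iteration, and commits to the resulting policy. Its parameters are
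$$K=\lceil\tfrac13\log_2T\rceil,\quad R=12d^2H^2,\quad \eta=\frac1{2d^2},\quad \gamma=\frac1{4dRT},\quad m_k=m_*+2^{2K-k}$$
for $k=0,\dots,K$, where $m_*$ is the least odd integer such that
$$\delta:=\exp\Big(-\frac{(m_*-5)\eta^2}{32R^2}\Big)\le\frac{1}{36\,d^3HR^2\,T^{13}\,(9d^4H)^H}. \tag{1}$$
Note that $m_*=\mathrm{poly}(d,H,\log T)$ and that every $m_k$ is odd.

We fix an arbitrary action, call it $0$, and let $\pi^0$ be the policy that always takes it. Let $\psi(s,a)=\phi(s,a)-\phi(s,0)$.

A vector is *spanned at cost $\Lambda$* by a set if it is a linear combination of elements of the set, with coefficients of $\ell_1$ norm at most $\Lambda$. Every finite set in $\mathbb R^d$ has a linearly independent subset that spans all its elements at cost $d$. Such a subset with cost $2d$ can be found in polynomial time (Awerbuch & Kleinberg, 2008), and we call it a *spanner*. Let $\mathcal B(s)$ be a set of at most $d$ actions whose features form a spanner of $\{\phi(s,a):a\in\mathcal A\}$.

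### 4.1 Exploration

Exploration has three parts. The first part computes a policy cover.

**Lemma 1.** *There is a procedure that ignores the bids, uses a fixed number $\mathrm{poly}(d,H,\log T)\,4^K$ of episodes, and outputs mixtures of policies $\rho_1,\dots,\rho_H$ with the following property. Let $\nu_h$ be the law of $s_h$ under $\rho_h$. With probability at least $1-1/T$, for all $h$, $\pi$, and $E\subseteq\mathcal S$,*
$$\Pr{}^\pi(s_h\in E)\le C\,\big(\nu_h(E)+2^{-K}\big),\qquad\text{where } 1\le C=O(d^2\log(dT)).$$

The second part consists of $4^K$ *default episodes* of $\pi^0$.

The third part builds $\lceil\log_2(TH(K+1))\rceil$ independent *charts* for each step $h$ and each *scale* $k\in\{0,\dots,K\}$. Charts of small scale give accurate estimates at common states, and charts of large scale give rough estimates at rare states. A chart contains:

- $2^k$ *anchor episodes*. Each follows $\rho_h$ before step $h$ and $\pi^0$ from step $h$ on. We use only its state $s_h$, called an *anchor state*.
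- $2d(m_k+2)$ *blocks* of $8d^22^k$ episodes. Each episode follows $\rho_h$ before step $h$, takes a uniform action from $\mathcal B(s_h)$, and then follows $\pi^0$.

In each chart we compute a spanner of the vectors $\psi(s,a)$, over its anchor states $s$ and all actions $a$. The selected pairs are the *anchors* of the chart. Each anchor $u$ has a pair $(s_u,a_u)$ and belongs to one anchor episode.

A block is *useful* if its features $\phi(s_h,a_h)$ span $\psi(s_u,a_u)$ at cost $4d^2$ for every anchor $u$ of the chart. We discard a chart if fewer than half of its blocks are useful. In each remaining chart, we give every anchor $m_k+2$ useful blocks of its own. Let $\mathcal U_h$ be the set of remaining anchors at step $h$, and let $\mathcal U$ be the disjoint union of these sets.

A remaining chart *covers* state $s$ if its anchors span $\psi(s,a)$ at cost $2d^2$ for all $a$. At step $h$, we assign $s$ to a covering chart of the smallest scale, and denote this scale by $k_h(s)$. All actions are then *admissible* at $s$, and we have
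$$\psi(s,a)=\sum_{u\in\mathcal U_h}c_h(s,a)_u\,\psi(s_u,a_u),\qquad\|c_h(s,a)\|_1\le2d^2,\qquad c_h(s,0)=0, \tag{2}$$
where $c_h(s,a)\in\mathbb R^{\mathcal U}$ is supported on the assigned chart. If no chart covers $s$, then $k_h(s)=\infty$, only action $0$ is admissible, and $c_h(s,0)=0$.

All of these choices are deterministic functions of the *design* $\mathcal D$. The design consists of the mixtures $\rho_h$, the anchor states, and the step-$h$ pairs in the blocks of each step $h$.

The total number of exploration episodes is a fixed number $N=\mathrm{poly}(d,H,\log T)\,T^{2/3}$. If $N\ge T$, the mechanism just runs $\pi^0$ and charges nothing. Otherwise, let $T'=T-N$, and let $N_a$ be the number of anchor episodes.

### 4.2 Dithered Value Iteration

For $y\in\mathbb R^{\mathcal U}$, define the *gain*
$$g_h(s;y)=\min\Big\{\max_{a\text{ admissible}}\langle c_h(s,a),y\rangle,\ 2H\Big\}\in[0,2H].$$
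We say that $(h,s)$ is *capped* if the maximum exceeds $2H$. The policy $\pi^y$ takes action $0$ at capped states. Elsewhere it takes a maximizing action, with ties broken in a fixed order.

Consider an anchor $u\in\mathcal U_h$ of scale $k$ and one of its blocks. Write $\psi(s_u,a_u)=\sum_i\lambda_i\phi(s^i_h,a^i_h)$ over the episodes $i$ of the block, where $\lambda$ is determined by $\mathcal D$ and $\|\lambda\|_1\le4d^2$. The block gives the *backup*
$$X(r,y)=\sum_i\lambda_i\Big[\sum_{l\ge h}r_l(s^i_l,a^i_l)+\sum_{l>h}g_l(s^i_l;y)\Big]\in[-R,R]. \tag{3}$$
It depends only on the coordinates of $y$ at steps after $h$. We denote the backups of $u$ by $X_{u,1},\dots,X_{u,m_k}$, $X'_u$, and $X''_u$.

> **Algorithm 1: Dithered value iteration**
>
> **Input:** $r\in\mathcal R$
>
> For $h=H,\dots,1$ and each $u\in\mathcal U_h$, of scale $k$:
> 1. Draw $\omega_1,\dots,\omega_{m_k}$ independently and uniformly from $[-4R,4R]$.
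> 2. Set $Y_u\leftarrow\operatorname{median}_j\,\big(X_{u,j}(r,Y)+\omega_j\big)$.
>
> **Output:** $Y$

The mechanism adopts $\pi^Y$ with probability $\chi(Y)$, where
$$\chi(y)=\prod_u\chi_0(y_u),\qquad\chi_0(t)=\min\{1,\max\{0,3-|t|/R\}\}.$$

### 4.3 Correction and Payments

The cutoff $\chi$ slightly distorts incentives, and we compute a correction for it. Let $\hat J(r)$ and $\hat W(y)$ be the averages of $r(\tau)$ and $\sum_hg_h(s_h;y)$ over the default episodes. With $e_u$ the standard basis vectors of $\mathbb R^{\mathcal U}$, define, backward in $h$,
$$\hat D_u(y)=e_u+\sum_w\frac{\partial X'_u(r,y)}{\partial y_w}\,\hat D_w(y).$$

Draw $u$ uniformly from $\mathcal U$ and $t$ uniformly from $\{t:2R\le|t|\le3R\}$. Run Algorithm 1 with fresh noise, but overwrite coordinate $u$ with $t$ as soon as it is computed. Call the output $\tilde Y$. Let $\kappa$ be the density at $t$ of the overwritten median, given its backups; Lemma 3 gives a formula. We set
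$$B=-2|\mathcal U|\operatorname{sign}(t)\,\kappa\,\hat W(\tilde Y)\,\hat D_u(\tilde Y)\prod_{w\ne u}\chi_0(\tilde Y_w),\qquad Z=T'B+\gamma X'(r,0). \tag{4}$$
If $\mathcal U$ is empty, there is no correction. Finally, with $Y$ the output of Algorithm 1 on input $r$, let
$$\hat\Phi(r)=T'\chi(Y)\hat W(Y)+\tfrac\gamma2\langle X'(r,0),X''(r,0)\rangle .$$

> **Algorithm 2: `DitherVCG`**
>
> **Input:** bids $b_1,\dots,b_n$. Let $r=\frac1n\sum_jb_j$ and $r_{-i}=r-b_i/n$.
> 1. Choose an anchor episode $I$ uniformly at random. Explore as in Section 4.1, running $I$ last. Pause $I$ at its anchor state.
> 2. Compute $Y$ by Algorithm 1 and $Z$ by (4).
> 3. For each $u\in\mathcal U$ that belongs to $I$, give action $a_u$ probability $\frac1{2d}+N_aZ_u$. Give action $0$ the remaining probability. Draw an action, and finish $I$ with $\pi^0$.
> 4. With probability $\chi(Y)$, run $\pi^Y$ in the last $T'$ episodes. Otherwise, run $\pi^0$.
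> 5. Charge $p_i=\sum_{t>N}b_i(\tau_t)-T'\hat J(b_i)+\langle Z,X''(b_i,0)\rangle-n\big(\hat\Phi(r)-\hat\Phi(r_{-i})\big)$.

The mechanism evaluates $c_h(s,\cdot)$ only at visited states. Apart from drawing uniform random numbers, it performs arithmetic, linear programs, and eigendecompositions, whose number and size are polynomial in $T$, $n$, $d$, $H$, and $|\mathcal A|$.

## 5 Truthfulness and Regret Bounds

This section states our results and outlines their proofs. The full proofs are in the appendices.

### 5.1 Truthfulness of `DitherVCG`

**Theorem 1.** *The probabilities in Step 3 of `DitherVCG` are valid almost surely. The mechanism is truthful and individually rational, and every expected payment is nonnegative.*

The proof conditions on the design, and it does not require exploration to succeed. Let $\alpha(r)\in\mathbb R^{\mathcal U}$ be the vector of advantages of the anchors over $\pi^0$. It is linear in $r$. Every admissible policy has value $J(\pi^0,r)+\langle x(\pi),\alpha(r)\rangle$, for a vector $x(\pi)$ that depends on $P$.

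The main step shows that Algorithm 1 acts as a planner that knows $P$ and receives $\alpha(r)+\xi$, where the law of $\xi$ does not depend on $r$. From this we construct a function $\Phi$ such that
$$\mathbb E\big[T'\chi(Y)x(\pi^Y)+Z\mid\mathcal D\big]=\nabla\Phi(\alpha(r)).$$
The term $B$ in (4) makes this identity exact, and the term with $\gamma$ makes $\Phi$ convex. The payments are unbiased estimates of the prices associated with $\Phi$.

### 5.2 Regret Bound on `DitherVCG`

**Theorem 2.** *In every linear MDP, and for every agent $i$, `DitherVCG` satisfies*
$$\max\{\mathrm{Reg}(T),\mathrm{Err}_i(T)\}\le n\cdot\mathrm{poly}(d,H,\log T)\cdot T^{2/3}.$$

Up to polynomial factors, the noise at scale $k$ is $2^{k/2}T^{-1/3}$, and any policy uses that scale with probability at most $2^{-k}$. Summing over the scales gives an error of order $T^{-1/3}$ per episode.

The exponent in Theorem 2 is tight. The next bound adapts the argument of Kandasamy et al. (2023) to known values and unknown transitions.

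**Theorem 3.** *Let $n=H=2$ and $d=8$. For every mechanism, truthful or not, there is an instance with $\max\{\mathrm{Reg}(T),\mathrm{Err}_1(T)\}\ge T^{2/3}/16$.*

## 6 Conclusion

We have shown that the VCG mechanism of an unknown linear MDP can be learned efficiently, with exact truthfulness, and at the optimal rate in $T$. The guarantees do not depend on the numbers of states and actions.

Several questions remain open. Theorem 3 concerns welfare and prices together, and we do not know whether welfare regret alone can be $\mathrm{poly}(d,H)\,\tilde O(\sqrt T)$ under exact truthfulness. We have not optimized the dependence on $d$ and $H$. Finally, our proof of truthfulness uses exact linearity and one-time bids, and it would be interesting to relax either assumption.

## A Proof for Theorem 1

The theorem is immediate if $N\ge T$. So assume $N<T$, which implies $m_k,|\mathcal U|,N_a\le T$. In Sections A.1–A.4 we condition on an arbitrary design $\mathcal D$. The continuations of the block episodes and the default episodes are then mutually independent.

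### A.1 The Perturbed Planning Problem

Let $V_h^\pi$ be the value function of $\pi$ for reward $r$. Let $V^0_h$ and $Q^0_h$ be the value and action-value functions of $\pi^0$. For $u\in\mathcal U_h$ and admissible $\pi$, define
$$\alpha_u(r)=Q^0_h(s_u,a_u)-Q^0_h(s_u,0),\qquad x(\pi)=\mathbb E^\pi\sum_hc_h(s_h,a_h),\qquad G(\beta)=\max_{\pi\text{ admissible}}\langle x(\pi),\beta\rangle .$$
The map $\alpha$ is linear and $G$ is convex. Since $Q^0_h$ is linear in $\phi$, Equation (2) gives $Q^0_h(s,a)-V^0_h(s)=\langle c_h(s,a),\alpha(r)\rangle$ for admissible $a$. Telescoping along a trajectory of an admissible policy yields
$$V^\pi_h(s)-V^0_h(s)=\mathbb E^\pi\Big[\sum_{l\ge h}\langle c_l(s_l,a_l),\alpha(r)\rangle\,\Big|\,s_h=s\Big]. \tag{5}$$
In particular, $J(\pi,r)=J(\pi^0,r)+\langle x(\pi),\alpha(r)\rangle$.

We write $P_hW(s,a)=\sum_{s'}P_h(s'\mid s,a)W(s')$. For $y\in\mathbb R^{\mathcal U}$, let $W_{H+1}=0$ and
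$$W_h(s)=g_h(s;y)+P_hW_{h+1}(s,0),\qquad\Delta_u(y)=P_hW_{h+1}(s_u,a_u)-P_hW_{h+1}(s_u,0)\quad(u\in\mathcal U_h).$$
Let $W(y)=W_1(s_1)\in[0,2H^2]$, so that $\mathbb E\hat W(y)=W(y)$.

The function $\Delta_u$ is Lipschitz, piecewise linear, and depends only on coordinates at later steps. Hence the equation
$$y=\beta+\Delta(y)$$
has a unique solution $y(\beta)$. The map $\beta\mapsto y(\beta)$ is a Lipschitz bijection, and it preserves Lebesgue measure because it is a composition of shears. Let $F(\beta)=W(y(\beta))$.

**Lemma 2.** *(a) For almost every $\beta$, $\nabla F(\beta)=x(\pi^{y(\beta)})$.*

*(b) If $r\in\mathcal R$ and $\|\beta-\alpha(r)\|_\infty\le\eta$, then $\chi(y(\beta))=1$ and $F(\beta)=G(\beta)=\langle x(\pi^{y(\beta)}),\beta\rangle$.*

*Proof.* Let $y=y(\beta)$. Since $P_hW_{h+1}$ is linear in $\phi$, Equation (2) gives, for admissible $a$,
$$\langle c_h(s,a),y\rangle=\langle c_h(s,a),\beta\rangle+P_hW_{h+1}(s,a)-P_hW_{h+1}(s,0). \tag{6}$$

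(a) For the action $a$ that $\pi^y$ takes at $(h,s)$, Equation (6) implies
$$W_h(s)=\langle c_h(s,a),\beta\rangle+2H\cdot\mathbb 1\{(h,s)\text{ is capped}\}+P_hW_{h+1}(s,a).$$
So $F(\beta)$ equals $\langle x(\pi^y),\beta\rangle$ plus $2H$ times the expected number of capped states that $\pi^y$ visits. For $y$ outside a finite union of hyperplanes, both $\pi^y$ and the set of capped states are locally constant. This proves (a).

(b) Let $W^*_h$ be the optimal value function over admissible policies for the rewards $\langle c_h(s,a),\beta\rangle$. These rewards differ from those in (5) by at most $2d^2\eta=1$, and $\pi^0$ collects zero. Thus $0\le W^*_h\le2H$.

Suppose that $W_{h+1}=W^*_{h+1}$. By (6),
$$\max_a\langle c_h(s,a),y\rangle=W^*_h(s)-P_hW^*_{h+1}(s,0)\le2H.$$
So no state is capped at step $h$, we have $W_h=W^*_h$, and $\pi^y$ acts optimally at step $h$. Backward induction proves the two equalities. Finally, $|y_u|\le|\alpha_u(r)|+\eta+|\Delta_u(y)|\le H+1+2H\le2R$, so $\chi(y)=1$. ∎

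### A.2 The Law of Dithered Value Iteration

**Lemma 3.** *Let $m=2q+1\ge7$. Let $\omega_1,\dots,\omega_m$ be independent and uniform on $[-4R,4R]$, and let $f_m$ be the density of their median $\xi$.*

*(a) Let $X_1,\dots,X_m\in[-R,R]$ be independent of each other and of $\omega$, with common mean $z$. Then the median of the $X_j+\omega_j$ has density $f_m(t-z)$ on $[-3R,3R]$.*

*(b) For fixed $X_1,\dots,X_m\in[-R,R]$, the density of this median at $t\in[-3R,3R]$ is*
$$\frac1{8R}\sum_j\Pr\big(X_i+\omega_i<t\text{ for exactly }q\text{ indices }i\ne j\big).$$
*It is at most $\frac m{8R}e^{-(m-1)/32}$ when $|t|\ge2R$.*

*(c) We have $\Pr(|\xi|>t)\le2e^{-mt^2/(32R^2)}$ for $t\ge0$. The density $f_m$ is $C^2$ and supported on $[-4R,4R]$, and $|f_m^{(j)}(t)|\le\frac{m^3}{8R}e^{-(m-5)t^2/(32R^2)}$ for $j=0,1,2$.*

*Proof.* (a) For $|t|\le3R$ we have $|t-X_j|\le4R$, and so
$$\Pr(X_j+\omega_j\le t)=\mathbb E\,\frac{t-X_j+4R}{8R}=\Pr(z+\omega_j\le t).$$
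By independence, these probabilities determine the distribution function of the median at $t$.

(b) Each $X_j+\omega_j$ has density $1/(8R)$ at $t$, which gives the formula. It can be evaluated by dynamic programming. If $t\ge2R$, each of the other $m-1$ variables is below $t$ with probability at least $5/8$, and Hoeffding's inequality gives the bound. The case $t\le-2R$ is symmetric.

(c) The tail bound is Hoeffding's inequality. With $s=t/(4R)\in[-1,1]$, we have $f_m(t)=\frac m{8R}\binom{2q}q4^{-q}(1-s^2)^q$. The function $(1-s^2)^q$ and its first two derivatives are bounded in absolute value by $m^2(1-s^2)^{q-2}\le m^2e^{-(q-2)s^2}$. They vanish at $s=\pm1$ because $q\ge3$. ∎

From now on, $\xi\in\mathbb R^{\mathcal U}$ has independent coordinates, and $\xi_u$ has density $f_{m_k}$ when $u$ has scale $k$. Let $f$ be the joint density of $\xi$.

**Lemma 4.** *On the box $[-3R,3R]^{\mathcal U}$, the output $Y$ of Algorithm 1 has the same density as $y(\alpha(r)+\xi)$.*

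*Proof.* For fixed $y$, the bracket in (3) has mean $(Q^0_h+P_hW_{h+1})(s^i_h,a^i_h)$. This is linear in $\phi(s^i_h,a^i_h)$, so every backup of $u$ satisfies
$$\mathbb EX(r,y)=\alpha_u(r)+\Delta_u(y). \tag{7}$$
The blocks of $u$ are independent of each other and of the coordinates computed before $Y_u$. Applying Lemma 3(a) to the coordinates in order shows that $Y$ has density $f(y-\alpha(r)-\Delta(y))$ on the box. This is also the density of $y(\alpha(r)+\xi)$. ∎

### A.3 The Gradient of the Potential

For $\alpha\in\mathbb R^{\mathcal U}$, define
$$\Psi(\beta)=\chi(y(\beta))F(\beta),\qquad\Phi(\alpha)=T'\,\mathbb E\Psi(\alpha+\xi)+\tfrac\gamma2\|\alpha\|_2^2 .$$

**Lemma 5.** *For every $r\in\mathcal R$,*
$$\mathbb E\hat\Phi(r)=\Phi(\alpha(r)),\qquad\mathbb E\big[T'\chi(Y)x(\pi^Y)+Z\big]=\nabla\Phi(\alpha(r)).$$
*Moreover, $\|Z\|_\infty\le1/(2dT)$ almost surely.*

*Proof.* Since $\Delta(0)=0$, Equation (7) shows that $X'(r,0)$ and $X''(r,0)$ are independent unbiased estimates of $\alpha(r)$. The function $\hat W$ is independent of $Y$, and $\chi$ vanishes outside the box. So Lemma 4 gives the first identity.

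Let $D_u(y)$ be the gradient of $\beta\mapsto y_u(\beta)$, written as a function of $y$. By the chain rule, $D_u=e_u+\sum_w\partial_w\Delta_u\,D_w$ almost everywhere. The expectation in (7) is a finite sum, so $\mathbb E\,\partial_wX'_u(r,y)=\partial_w\Delta_u(y)$ almost everywhere. Only anchors $w$ at later steps contribute, and for them $\hat D_w$ is independent of $X'_u$. Backward induction gives $\mathbb E\hat D_u(y)=D_u(y)$.

The function $\Psi$ is Lipschitz, so we can differentiate under the expectation. By Lemmas 2(a) and 4, at $\alpha=\alpha(r)$,
$$\nabla\,\mathbb E\Psi(\alpha+\xi)=\mathbb E\big[\chi(Y)x(\pi^Y)\big]+\sum_u\mathbb E\big[\partial_u\chi(Y)\,W(Y)\,D_u(Y)\big]. \tag{8}$$
Lemma 4 applies because both integrands vanish outside the box.

We claim that the last sum equals $\mathbb EB$. Condition on all exploration data. In (4), the point $t$ has density $1/(2R)$ on the set $2R\le|t|\le3R$. On this set $\chi_0'(t)=-\operatorname{sign}(t)/R$, and outside it $\chi_0'=0$. The factor $\kappa$ restores the conditional density of the overwritten coordinate. Hence the conditional mean of $B$ equals that of $\sum_u\partial_u\chi(Y)\hat W(Y)\hat D_u(Y)$. The vector $Y$, the function $\hat W$, and the functions $\hat D_u$ use disjoint sets of episodes, so averaging over the data proves the claim. With (8), this gives the second identity.

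For the last statement, (2) and (3) give $\sum_w|\partial_wX'_u|\le4d^2\cdot H\cdot2d^2$. Therefore $\|\hat D_u\|_\infty\le(9d^4H)^H$. By Lemma 3(b), $\kappa\le T\delta/(8R)$. Since $\hat W\le2H^2$, Equation (1) yields
$$T'\|B\|_\infty\le T^3\delta\,(9d^4H)^H\le\frac1{4dT}.$$
Also $\gamma\|X'(r,0)\|_\infty\le\gamma R=1/(4dT)$. ∎

An episode has at most $d$ anchors, and by Lemma 5 each receives a probability in $[0,1/d]$. So Step 3 of Algorithm 2 is well defined.

### A.4 Convexity of the Potential

**Lemma 6.** *For all $r,r'\in\mathcal R$,*
$$\Phi(\alpha(r'))\ge\Phi(\alpha(r))+\langle\nabla\Phi(\alpha(r)),\alpha(r')-\alpha(r)\rangle .$$

*Proof.* The function $\Phi$ is $C^2$ because $f$ is, and the set $\alpha(\mathcal R)$ is convex. It suffices to show that $\nabla^2\Phi\succeq0$ on this set.

Let $\Xi(\alpha)=\mathbb E(\Psi-G)(\alpha+\xi)$. Since $\mathbb EG(\alpha+\xi)$ is convex in $\alpha$, we have $\nabla^2\Phi\succeq T'\nabla^2\Xi+\gamma\,\mathrm{Id}$. Differentiating the density gives
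$$\partial_u\partial_w\Xi(\alpha)=\int(\Psi-G)(\alpha+\xi)\,\partial_u\partial_wf(\xi)\,d\xi .$$

Let $\alpha\in\alpha(\mathcal R)$. By Lemma 2(b), the integrand vanishes when $\|\xi\|_\infty\le\eta$. On the support of $f$ we have $0\le\Psi\le2H^2$ and $0\le G\le H+8d^2HR$, so $|\Psi-G|\le9d^2HR$.

By Lemma 3(c), each $|f_{m_k}^{(j)}|$ has integral at most $T^3$, and integral at most $T^3\delta$ outside $[-\eta,\eta]$. At most two factors of $f$ are differentiated. Summing over the coordinate that exceeds $\eta$, we obtain
$$\int_{\|\xi\|_\infty>\eta}|\partial_u\partial_wf|\le|\mathcal U|\,T^9\delta\le T^{10}\delta .$$
Hence the spectral norm of $T'\nabla^2\Xi$ is at most $9d^2HR\,T^{12}\delta$. By (1), this is at most $\gamma$. ∎

### A.5 Incentives

We now also average over $\mathcal D$. For $v\in\mathcal R$, write
$$\bar\Phi(r)=\mathbb E\,\Phi(\alpha(r)),\qquad\Gamma_r(v)=\mathbb E\langle\nabla\Phi(\alpha(r)),\alpha(v)\rangle .$$
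The map $\Gamma_r$ is linear. We claim that when the average bid is $r$,
$$\mathbb E\sum_tv(\tau_t)=\ell(v)+\Gamma_r(v), \tag{9}$$
where $\ell(v)$ does not depend on the bids.

No action before Step 3 depends on the bids. From Step 3 on, episode $I$ collects expected reward
$$V^0_h(s_h)+\sum_{u\text{ in }I}\Big(\frac1{2d}+N_aZ_u\Big)\alpha_u(v),$$
where $V^0_h$ is evaluated for $v$. Given the policy cover, the exploration episodes are independent and their order does not affect their law. So $I$ is independent of $(\mathcal D,Z)$. Each anchor belongs to $I$ with probability $1/N_a$, and the bid-dependent part of this reward has mean $\mathbb E\langle Z,\alpha(v)\rangle$.

By (5), Step 4 collects $T'J(\pi^0,v)+T'\,\mathbb E\langle\chi(Y)x(\pi^Y),\alpha(v)\rangle$ in expectation. Lemma 5 now proves (9).

Given $\mathcal D$, the vector $X''(b_i,0)$ is independent of $Z$ and has mean $\alpha(b_i)$. Also $\mathbb E\hat J(b_i)=J(\pi^0,b_i)$. So Lemma 5 gives
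$$\mathbb Ep_i=\Gamma_r(b_i)-n\bar\Phi(r)+n\bar\Phi(r_{-i}).$$
This is nonnegative by Lemma 6 with $r'=r_{-i}$.

Let $r^\circ=r_{-i}+v_i/n\in\mathcal R$. By (9) and Lemma 6, the expected utility of agent $i$ is
$$\ell(v_i)+n\big[\bar\Phi(r)+\Gamma_r(r^\circ-r)-\bar\Phi(r_{-i})\big]\le\ell(v_i)+n\big[\bar\Phi(r^\circ)-\bar\Phi(r_{-i})\big].$$
The right side does not depend on $b_i$, and equality holds when $b_i=v_i$. This proves truthfulness.

By Lemma 6 again, the right side is at least $\ell(v_i)+\Gamma_{r_{-i}}(v_i)$. By (9), this is the expected value that agent $i$ collects when she bids zero, which is nonnegative. This proves individual rationality. ∎

## B Proof for Theorem 2

If $N\ge T$, both metrics are at most $nHN$ and the theorem holds. So assume $N<T$.

### B.1 Coverage of the Charts

**Lemma 7.** *With probability at least $1-2/T$, the design satisfies*
$$\Pr{}^\pi\big(k_h(s_h)>k\big)\le5Cd\,2^{-k}\qquad\text{for all }\pi,\ h,\text{ and }k\in\{0,\dots,K\}. \tag{10}$$

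*Proof.* We use a leave-one-out argument. Consider $M+1$ i.i.d. random finite subsets of $\mathbb R^d$. Some $d$ or fewer vectors of their union span all of it at cost $d$. So all but at most $d$ of the sets are spanned at cost $d$ by the union of the other sets. By symmetry, the last set fails to be so spanned with probability at most $d/(M+1)$.

Condition on the policy cover, and fix a chart of step $h$ and scale $k$. First apply the argument to the sets $\{\psi(s,a):a\in\mathcal A\}$ with $s\sim\nu_h$. A vector spanned at cost $d$ by the vectors of the anchor states is spanned at cost $2d^2$ by the anchors. So the states for which some $\psi(s,a)$ is not spanned at this cost have expected $\nu_h$-mass at most $d2^{-k}$. By Markov's inequality, this mass exceeds $4d2^{-k}$ with probability at most $1/4$.

Next apply the argument to the single features in a block, with $M=8d^22^k$. For a given anchor state $s$, the probability that some $\phi(s,a)$ with $a\in\mathcal B(s)$ is not spanned by the block at cost $d$ is at most $d\cdot d/M$. A union bound over the $2^k$ anchor states gives a failure probability of at most $1/8$. If there is no failure, the block spans every $\phi(s,a)$ at an anchor state at cost $2d^2$, and is therefore useful. By Markov's inequality, the chart is discarded with probability at most $1/4$.

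Thus, with probability at least $1/2$, the chart is kept and covers all but $4d2^{-k}$ of the mass of $\nu_h$. The charts are independent. So with probability at least $1-1/T$, there is such a chart for every $h$ and $k$. Combining this with Lemma 1 gives (10). ∎

### B.2 Regret Analysis

Fix $r\in\mathcal R$ and a design that satisfies (10). Let $\sigma=8R\,2^{-K}\sqrt{\ln T}$. By Lemma 3(c), Equation (1), and a union bound, with probability at least $1-2/T$,
$$|\xi_u|\le\min\{\eta,\sigma2^{k/2}\}\quad\text{for every }k\text{ and every anchor }u\text{ of scale }k. \tag{11}$$
On this event, $y(\alpha(r)+\xi)$ lies in the box by Lemma 2(b). So by Lemma 4, with probability at least $1-2/T$, we have $Y=y(\alpha(r)+\xi)$ for some $\xi$ that satisfies (11).

By (10), $\Pr^\pi(k_h(s_h)=k)\le10Cd\,2^{-k}$. Hence for every admissible $\pi$,
$$|\langle x(\pi),\xi\rangle|\le H\sum_{k=0}^K10Cd\,2^{-k}\cdot2d^2\sigma2^{k/2}\le70Cd^3H\sigma=:\zeta_1 .$$
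Take an optimal policy for $r$, and change its action to $0$ at uncovered states. The new policy is admissible. By (10), its trajectory differs with probability at most $5CdH2^{-K}$. Therefore
$$0\le J^*(r)-J(\pi^0,r)-G(\alpha(r))\le5CdH^22^{-K}=:\zeta_2 .$$
Let $\zeta=2\zeta_1+\zeta_2=\mathrm{poly}(d,H,\log T)\,T^{-1/3}$. By Lemma 2(b), with total probability at least $1-4/T$,
$$\chi(Y)=1,\qquad J^*(r)-J(\pi^Y,r)\le\zeta,\qquad\big|W(Y)-J^*(r)+J(\pi^0,r)\big|\le\zeta . \tag{12}$$
With $r=\frac1n\sum_iv_i$, this gives $\mathrm{Reg}(T)\le n(HN+T\zeta+4H)$.

Under truthful bids, the realized utility of agent $i$ is
$$\sum_{t\le N}v_i(\tau_t)+T'\hat J(v_i)-\langle Z,X''(v_i,0)\rangle+n\big(\hat\Phi(r)-\hat\Phi(r_{-i})\big).$$
The first term lies in $[0,HN]$, and the third is at most $R$ in absolute value. Since there are $4^K$ default episodes,
$$\mathbb E|\hat J(v_i)-J(\pi^0,v_i)|\le H2^{-K},\qquad\mathbb E|\hat W(Y)-W(Y)|\le2H^22^{-K}.$$
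The term of $\hat\Phi$ with $\gamma$ is at most $R$ in absolute value. So (12) gives, for $r'\in\{r,r_{-i}\}$,
$$\mathbb E\Big|\hat\Phi(r')-T'\big(J^*(r')-J(\pi^0,r')\big)\Big|\le T\big(\zeta+2H^22^{-K}\big)+8H^2+R .$$
Finally, we have $n(J^*(r)-J^*(r_{-i}))=U_i^*$ and $n(J(\pi^0,r)-J(\pi^0,r_{-i}))=J(\pi^0,v_i)$. Since $(T-T')U_i^*\le HN$, the triangle inequality gives the bound on $\mathrm{Err}_i(T)$. ∎

## C Proof for Theorem 3

Consider a tabular MDP with two actions and four states $s_1,o_0,o_1,o_2$. From $s_1$, the first action leads to $o_1$. The second action leads to $o_2$ with probability $q$, and to $o_0$ otherwise. Agent $i\in\{1,2\}$ receives value $1$ in state $o_i$ at step 2, and nothing else. The optimal welfare is $1$, and $U_1^*=1-q$.

Let $\varepsilon=T^{-1/3}/4$, and compare $q=1/2$ with $q=1/2+\varepsilon$. Let $M$ be the expected number of episodes that start with the second action when $q=1/2$. In that instance, $\mathrm{Reg}(T)=M/2$. So we may assume that $M\le T^{2/3}$.

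By the chain rule, the KL divergence between the two laws of the transcript, including the payments, is
$$-\tfrac M2\ln(1-4\varepsilon^2)\le\tfrac83M\varepsilon^2\le\tfrac16 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. The utility of agent 1 is the same function of the transcript in both instances, while its targets $TU_1^*$ differ by $T\varepsilon$. So the two values of $\mathrm{Err}_1(T)$ sum to at least $T\varepsilon/2$, and one of them is at least $T^{2/3}/16$. ∎

## D Proof for Lemma 1

We use Theorem 3.1 of Jin et al. (2020). Consider a linear MDP with linear rewards in $[0,1]$ whose parameter vectors have norm at most $\sqrt d$. With probability at least $1-p$, the policies that LSVI-UCB runs in $M$ episodes have total suboptimality $O(\sqrt{d^3H^4M}\log(2dHM/p))$.

Our construction is a variant of the spanner-based policy cover of Mhammedi et al. (2023). We test an ellipsoid along its $2d$ signed eigenvectors, as in Dani et al. (2008) and Wen et al. (2015).

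Let $\varepsilon=2^{-K}$ and $\rho_1=\pi^0$. To construct $\rho_{h+1}$, write $\bar\phi^\pi=\mathbb E^\pi\phi(s_h,a_h)$. For a unit vector $e$, consider the reward that equals $(1+\langle\phi,e\rangle)/2$ at step $h$ and zero elsewhere. It is linear, with parameter $(\sum_{s'}\mu_h(s')+e)/2$ of norm at most $\sqrt d$.

Run LSVI-UCB on this reward, and let $\pi_e$ be the uniform mixture of its policies. Then run $\pi_e$ and average the observed features to get $\hat\phi_e$. With $\mathrm{poly}(d,H,\log(T/p))/\varepsilon^2$ episodes, we have with probability at least $1-p$ that
$$\langle e,\bar\phi^{\pi_e}\rangle\ge\max_\pi\langle e,\bar\phi^\pi\rangle-\varepsilon,\qquad\|\hat\phi_e-\bar\phi^{\pi_e}\|_2\le\varepsilon. \tag{13}$$

Start with $\Sigma=\varepsilon^2\,\mathrm{Id}$. In each iteration, compute $\pi_e$ and $\hat\phi_e$ for both signs of every vector in an orthonormal eigenbasis of $\Sigma$. If $\hat\phi_e^\top\Sigma^{-1}\hat\phi_e>1$ for some $e$, choose one such $e$, store $\pi_e$, and add $\hat\phi_e\hat\phi_e^\top$ to $\Sigma$. Otherwise, stop.

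Each addition at least doubles $\det\Sigma$, and $\|\hat\phi_e\|_2\le1$. So the number $j$ of additions satisfies $2^j\le(1+j/\varepsilon^2)^d$, which gives $j\le j_0=O(d\log(dT))$. With $p=1/(2dHT(j_0+1))$, Equation (13) holds in all calls with probability at least $1-1/T$. We pad the procedure to a fixed length with episodes of $\pi^0$.

At termination, let $e$ be a signed vector of the eigenbasis, with eigenvalue $\lambda\ge\varepsilon^2$. The stopping rule gives $\langle e,\hat\phi_e\rangle\le\sqrt\lambda$. By (13), $\langle e,\bar\phi^\pi\rangle\le3\sqrt\lambda$ for every $\pi$. Hence $\|\bar\phi^\pi\|_{\Sigma^{-1}}\le3\sqrt d$.

Let $\rho_{h+1}$ be the uniform mixture of $\pi^0$ and the $j$ stored policies. For $E\subseteq\mathcal S$, let $w=\sum_{s'\in E}\mu_h(s')$. Then $\|w\|_2\le\sqrt d$, and $\langle\bar\phi^\pi,w\rangle=\Pr^\pi(s_{h+1}\in E)\ge0$ for every $\pi$. Therefore
$$\Pr{}^\pi(s_{h+1}\in E)\le3\sqrt d\,\|w\|_\Sigma\le3\sqrt d\Big(\varepsilon\sqrt d+\sum_{\text{stored }e}|\langle\hat\phi_e,w\rangle|\Big)\le3d(j+1)\big(\varepsilon+\nu_{h+1}(E)\big).$$
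This proves the lemma with $C=3d(j_0+1)$. ∎
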